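# Inference in Planar Grey-level Patterns by Splicing: Polynomial Time for Log-concave Models of Bounded Reach

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Random sampling algorithms for image posteriors converge, but they can take exponentially long to do so. In the discussion of Grenander and Miller (1994), Mumford proposed keeping a population of samples and splicing parts of one into another. We show that an algorithm built on this move runs in polynomial time for a class of grey-level models that includes models with phase transitions.

The connector graph is planar, or of fixed genus. Labels are integers, likelihoods are log-concave in the label, and acceptors are log-concave functions of label differences. We also fix the *reach*, a bound on the number of levels by which the neighbours of a site can displace it. For every data set the posterior can then be sampled to any accuracy in total variation, and its normalizing constant estimated to any relative accuracy, in randomized polynomial time. The exponent grows linearly with the reach.

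Two cases are covered in particular. One is a fixed number of levels with interactions of any strength, including hard constraints. The other is total variation restoration in Gaussian noise on a pixel grid, with fixed smoothing and noise parameters and any number of grey levels. The proof rests on a covering inequality for splices of integer-valued surfaces.

*Keywords*: APPROXIMATE COUNTING; GENETIC ALGORITHMS; MARKOV RANDOM FIELDS; PATTERN THEORY; RANDOM SURFACES

## 1. THE COST OF INFERENCE IN COMPLEX SYSTEMS

A representation of knowledge is useful to the extent that conclusions can be drawn from it. Grenander and Miller (1994) represented knowledge by probability measures on labelled graphs, and drew conclusions by simulating a process that converges to the posterior. Their theorems do not say how long the simulation must run.

The difficulty is that competing explanations of a picture may differ over a large region, with all intermediate explanations improbable. A large jump is then needed, and there are exponentially many candidates for it. Mumford (1994) raised this objection in the discussion and related it to the Ising model in an external field. He suggested finding the jumps in other samples, by recombining the members of a population as a genetic algorithm does.

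For attractive models the *mode* of the posterior has long been computable by minimum cuts. Degrees of belief, credible bands and comparisons between models require the whole distribution. We show that splicing supplies it for planar grey-level models, under the convexity and reach conditions of Section 2.

### 1.1. Specific Example: Edge-preserving Restoration

Let a picture $x$ assign one of $q$ grey levels to each of $n$ pixels, and let $y$ be its image in Gaussian noise of variance $\tau^2$. The total variation prior on the four-neighbour grid gives the posterior

$$\pi(x)\propto\exp\Big\{-\sum_v\frac{(x_v-y_v)^2}{2\tau^2}-\beta\sum_{u\sim v}|x_u-x_v|\Big\}.\tag{1}$$

Convexity of the energy does not make this easy, because the levels are discrete. With $q=2$, $y\equiv\frac12$ and $\beta$ large, the Gibbs sampler needs time exponential in $\sqrt n$ (Thomas, 1989).

For any fixed $\beta$ and $\tau$ we sample (1) in time polynomial in $n$, $q$ and the bit length of the weights. The data are arbitrary and need not have been generated by the model.

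### 1.2. Sequential Inference via Splicing

Sites can be sampled one at a time if we can evaluate the partition function of the region that remains. That region may face exponentially many boundary conditions, so the answers cannot be tabulated. Instead we store populations for polynomially many boundary conditions and breed from them a population for any other.

A single splice produces some pictures too rarely. The main step shows that a bounded number of splices, taken together, produce every picture with at least a fixed fraction of its proper probability. Only logarithmically many generations are then needed. Stored populations are sampled afresh whenever the region grows, so errors do not accumulate.

### 1.3. Paper Lay-out

Section 2 defines the models and reviews earlier work. Section 3 states the main theorem and proves the covering inequality. Section 4 constructs the algorithm and completes the proofs. Section 5 examines the hypotheses.

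## 2. PATTERN THEORETIC BACKGROUND

### 2.1. Regular Structures with Ordered Generators

The connector is a simple graph $\sigma=(V,E)$ with $n$ sites, drawn without crossings on a closed orientable surface of genus $g$. The drawing is supplied as the cyclic order of the edges at each site. Planar connectors have $g=0$.

Site $v$ carries a label $x_v\in\{0,\dots,q_v-1\}$, and $q=\max_v q_v$. Put

$$w(x)=\prod_{v\in V}b_v(x_v)\prod_{uv\in E}A_{uv}(x_u-x_v),\qquad Z=\sum_xw(x),\qquad \pi=w/Z,\tag{2}$$

where $A_{vu}(d)=A_{uv}(-d)$. The site weights $b_v$ contain the likelihood and the acceptors $A_{uv}$ express the prior. Both may vary from place to place. They are given as tables of positive rational numbers, and $L$ is the bit length of the input.

For a positive sequence $f$ on an interval of integers, write

$$\rho f(s)=f(s+1)/f(s).$$

The sequence is *log-concave* if $\rho f$ is non-increasing. Model (2) is log-concave if all the $b_v$ and $A_{uv}$ are.

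### 2.2. Reach

Let $\alpha^-_{vu}$ and $\alpha^+_{vu}$ be the least and greatest values of $\rho A_{vu}$, both taken as 1 if there are none. Set $\Lambda_v=\prod_{u\sim v}\alpha^+_{vu}/\alpha^-_{vu}$. For an integer $K\ge1$, the model has *reach at most $K$* if

$$\rho b_v(s-K)\ \ge\ \Lambda_v\,\rho b_v(s)\qquad\text{for all }v\text{ and }K\le s\le q_v-2.\tag{3}$$

In words, the slope of the log-likelihood changes over $K$ levels by at least as much as the neighbours can change it. The condition is vacuous when $K\ge q-1$. It places no restriction on the distance over which correlations persist.

### 2.3. Related Work

Gibbs sampling of image posteriors goes back to Geman and Geman (1984). Exact modes were obtained for two labels by Greig *et al.* (1989), and for convex interactions between ordered labels by Hochbaum (2001) and Ishikawa (2003).

Sampling is harder. Jerrum and Sinclair (1993) approximated the Ising partition function when all fields have one sign. With fields of both signs, on general graphs, the problem is equivalent to counting independent sets in bipartite graphs, known as #BIS (Goldberg and Jerrum, 2007). Liu and Yin (2026) gave an $\exp\{\tilde O(n^{1/3})\}$ algorithm for #BIS. Helmuth *et al.* (2021) obtained polynomial time for strong random fields.

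Planarity does not by itself give tractability, since repulsive planar models can be NP-hard to approximate (Goldberg *et al.*, 2015; Guo and Zhang, 2026). For several levels, Felsner *et al.* (2024) proved rapid mixing for bounded Lipschitz labellings, with few levels and on special classes of graphs. We know of no published polynomial-time algorithm for (2) with three or more levels at arbitrary interaction strength, even on the square grid.

The usual encoding of a label by its threshold bits does not reduce our problem to a planar binary one. For three levels on a $k\times k$ grid it produces two linked grids. These contain $K_{k,k}$ as a minor: contract the rows of one and the columns of the other.

We use several existing ideas.

- The exchange in lemma 2 is the two-replica cluster move of Chayes *et al.* (1998), developed for convex random surfaces by Sheffield (2005). Sheffield also combined it with planar separation arguments.
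- Lemma 1 is a standard comparison in the manner of Holley (1974).
- Weighting overlapping proposals by their total coverage follows Karp *et al.* (1989).
- Recursive sampling of logarithmic depth appears in Gore *et al.* (1997), and merging populations along a tree in Lindsten *et al.* (2017).
- Arenas *et al.* (2019), counting words accepted by automata, used stored samples to answer exponentially many queries and so to generate the next store.

The contributions here are the covering inequality for many levels (theorem 2) and the reduction of Section 4.2, which costs a number of generations governed by the reach rather than by $q$.

## 3. RANDOM SAMPLING OF THE POSTERIOR BY SPLICING

**Theorem 1.** Suppose that model (2) is log-concave, has reach at most $K$ and is drawn on a surface of genus $g$. There are randomized algorithms which, given $\varepsilon,\delta\in(0,\frac12)$,

(a) return $\hat Z$ with $|\log(\hat Z/Z)|\le\varepsilon$ with probability at least $1-\delta$;

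(b) return a configuration whose law is within $\delta$ of $\pi$ in total variation.

For fixed $K$ and $g$, the time is polynomial in $L$ and $\log(1/\delta)$, and in (a) also in $1/\varepsilon$. The exponent of $L$ is $O\{K(g+1)\log(g+2)\}$.

**Corollary 1** (any number of levels). Fix $g$, $d$, $\beta$ and $\tau$. Consider models (2) of maximum degree $d$, with Gaussian likelihoods of variance $\tau^2$ and log-concave acceptors satisfying $|\log\rho A_{uv}|\le\beta$. Then (a) and (b) hold in polynomial time, with $q$ part of the input.

This includes total variation, Huber and log-cosh priors, with weights represented as in Section 2.1.

**Corollary 2** (any interaction strength). Fix $g$ and $q$. Then (a) and (b) hold in polynomial time for all log-concave models (2). Zeros are allowed, provided that each table is log-concave on an interval, vanishes outside it, and $Z>0$.

Examples on planar graphs are solid-on-solid and discrete Gaussian surfaces between a floor and a ceiling a fixed distance apart, and Lipschitz labellings with any fixed number of levels. Another is the set of order-preserving maps from a poset with planar cover graph to a fixed chain.

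For the proofs we need models on a subset $U$ of the sites. If $c=(c_v)_{v\in U}$ is a family of positive site weights, define $w_c$, $Z_c$ and $\pi_c$ as in (2), using $c$ and the acceptors of the edges inside $U$. Acceptors are log-concave throughout Sections 3 and 4.

### 3.1. Comparison of Surfaces

For $a\in\{0,1\}$ and positive sequences $f,f'$ on the same labels, write $f\preceq_af'$ if

$$\rho f(s)\le\rho f'(s-a)$$

wherever both sides are defined. Thus $f$ is log-concave exactly when $f\preceq_1f$.

**Lemma 1.** If $c_v\preceq_ac'_v$ for every $v\in U$, then $X\sim\pi_c$ and $X'\sim\pi_{c'}$ can be coupled so that $X\le X'+a$ at every site.

*Proof.* Suppose that $x\le x'+a$. Let $P$ and $P'$ be the conditional laws at $v$ in the two models, given the other labels of $x$ and $x'$ respectively. For $a\le s\le q_v-2$,

$$\rho P(s)=\rho c_v(s)\prod_u\rho A_{vu}(s-x_u)\le\rho c'_v(s-a)\prod_u\rho A_{vu}(s-a-x'_u)=\rho P'(s-a).$$

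Hence $P'(s-a)/P(s)$ is non-decreasing in $s$. When $a=1$ it equals $0$ at $s=0$ and $\infty$ at $s=q_v$. So $P$ is stochastically below the translate of $P'$ by $a$.

Run two random scan Gibbs samplers from the zero configuration, using the same sites and the same quantiles. They preserve $x\le x'+a$. Each converges to its target, and any limit point of their joint laws is the required coupling. ∎

### 3.2. The Splice

Let $B,D\subset U$ be disjoint, and give each $v\in B\cup D$ an alternative positive weight $\tilde c_v$. We consider two cases:

- a *raising* splice, in which $c_v\preceq_0\tilde c_v$ for all these sites, and we put $\theta=1$;
- a *lowering* splice, in which $\tilde c_v\preceq_0c_v$ for all these sites, and we put $\theta=-1$.

Write $c^B$, $c^D$ and $c^{BD}$ for $c$ with the alternative weights used on $B$, on $D$ and on both.

Attach a new pendant vertex $v^*$ to each $v\in B\cup D$, with label $0$ or $\theta$. Replace the site weight at $v$ by the edge function $\psi(s,0)=c_v(s)$, $\psi(s,\theta)=\tilde c_v(s)$. The four models now differ only in the fixed labels on the pendant sets $B^*$ and $D^*$. Every edge function, including $\psi(s,t)=A_{uv}(s-t)$, satisfies

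$$\psi(s,t)\psi(s',t')\ge\psi(s,t')\psi(s',t)\qquad(s>s',\ t>t').\tag{4}$$

For two configurations $x,y$ and an edge $e=uv$, put

$$S_e=\psi(x_u,x_v)\psi(y_u,y_v),\qquad C_e=\psi(x_u,y_v)\psi(y_u,x_v).$$

Open the edges independently with probabilities $(1-C_e/S_e)_+$. The components of the open graph are called *clusters*. By (4), an edge can be open only if $x-y$ has the same strict sign at its two ends.

To *splice*, draw independent parents $X_1\sim\pi_{c^B}$ and $X_2\sim\pi_{c^D}$ and form their clusters. The offspring equals $X_2$ on the clusters that meet $B^*$, and $X_1$ elsewhere. Let $\nu$ be its law.

For a configuration $x$ of the model $c$, draw a *reference* $Y\sim\pi_{c^{BD}}$ and form the clusters of $(x,Y)$. Let $\varphi(x)$ be the probability that no cluster meets both $B^*$ and $D^*$.

**Lemma 2.** With $W=Z_{c^B}Z_{c^D}/Z_{c^{BD}}$,

$$W\nu(x)=w_c(x)\varphi(x)\qquad\text{for all }x.\tag{5}$$

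*Proof.* A pair of configurations together with a set of open edges has weight

$$\prod_{v\in U\setminus(B\cup D)}c_v(x_v)c_v(y_v)\prod_{e\text{ open}}(S_e-C_e)_+\prod_{e\text{ closed}}\min(S_e,C_e).$$

Exchanging the two configurations on a union of clusters preserves this weight. Indeed, only edges with exactly one exchanged end are affected. These are closed, and $S_e$ and $C_e$ change places.

The difference $X_1-X_2$ has opposite signs on $B^*$ and $D^*$, so no cluster of the parents meets both. Exchange the clusters that meet $B^*$. The first configuration then has all pendant labels $0$ and the second has all pendant labels $\theta$.

This is a weight-preserving bijection onto the triples of positive weight for $(c,c^{BD})$ in which no cluster meets both $B^*$ and $D^*$. The same exchange is its inverse. Summing over triples with first configuration $x$ gives

$$Z_{c^B}Z_{c^D}\,\nu(x)=w_c(x)\,Z_{c^{BD}}\,\varphi(x).\qquad∎$$

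### 3.3. A Bounded Number of Splices Cover the Posterior

Assume that $V\setminus U$ is non-empty and connected. Thicken a spanning tree of it to a thin closed disc. A site of $U$ with a neighbour outside $U$ is a *rim site*. For each rim site choose one edge leading out of $U$, and call the part of that edge outside the disc its *stalk*. The ends of the stalks on the boundary of the disc put the rim sites in cyclic order.

Let $p=2g+1$. Let $F$ be a set of rim sites, divided in cyclic order into non-empty arcs $I_1,\dots,I_{4p}$. Suppose that each $v\in F$ has positive weights $c_v^-$ and $c_v^+$ with

$$c_v^-\preceq_0c_v\preceq_0c_v^+,\qquad c_v^+\preceq_1c_v^-.\tag{6}$$

For each $i=1,\dots,p$ take two splices:

- the lowering splice with $(B,D)=(I_{4i-3},I_{4i-1})$ and $\tilde c=c^-$;
- the raising splice with $(B,D)=(I_{4i-2},I_{4i})$ and $\tilde c=c^+$.

Index these $2p$ splices by $o$.

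**Theorem 2.** If all the $c_v$ are log-concave and (6) holds, then

$$\sum_o\varphi_o(x)\ge1\qquad\text{for every configuration }x.$$

*Proof.* The different splices have different random references. We compare all of them with one auxiliary surface. Let $c^\circ$ be $c$ with $c^-$ used throughout $F$, and draw $R\sim\pi_{c^\circ}$. Colour $v$ red if $x_v>R_v$, and blue otherwise.

For a lowering splice, $c^\circ\preceq_0c^{BD}$ at every site. By lemma 1 its reference can be coupled so that $Y\ge R$. A cluster joining $B^*$ to $D^*$ contains a path from $B$ to $D$ on which $x>Y$, and such a path is red. Thus

$$\varphi_o(x)\ge\Pr(\text{no red path from }B\text{ to }D).$$

For a raising splice, $c^{BD}\preceq_1c^\circ$ at every site. This follows from (6) on $F$ and from log-concavity elsewhere. So the reference can be coupled with $Y\le R+1$. A cluster joining $B^*$ to $D^*$ now contains a path on which $x<Y\le R+1$. Since labels are integers, that path is blue. Thus

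$$\varphi_o(x)\ge\Pr(\text{no blue path from }B\text{ to }D).$$

It remains to show that no colouring contains all $2p$ paths. Suppose that one does. Extend each path along the stalks at its ends and close it by a chord of the disc. Red and blue curves are disjoint outside the disc. Inside it, the $i$th red chord crosses the $j$th blue chord once if $i=j$ and not at all otherwise.

The mod 2 intersection numbers of red with blue curves therefore form the $p\times p$ identity matrix. These numbers are values of a bilinear form on the first homology of the surface over $\mathbb Z/2$, which has dimension $2g<p$. This is a contradiction. For $g=0$ the last step is just the Jordan curve theorem. ∎

*Remark 1.* With two labels, a path of ones in $x$ blocks every raising cluster, whatever the reference. With more labels this fails, because $x$ may lie below one reference and above another at the same site. The coupling through $R$ handles this. It is used only in the proof and is never simulated.

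## 4. CONSTRUCTION OF THE INFERENCE ALGORITHM

Components can be treated separately, with tolerances $\varepsilon/n$ and $\delta/n$, so assume that $\sigma$ is connected. Normalize so that $b_v(0)=1$. We may also assume that $K\le q$.

### 4.1. Stages

Number the sites $v_1,\dots,v_n$ in the reverse of a breadth-first order, and let $U_t=\{v_1,\dots,v_t\}$. Then $V\setminus U_t$ is connected for $t<n$. At stage $t$ put

$$\lambda_v^\pm=\prod_{u\sim v,\ u\notin U_t}\alpha^\pm_{vu}\qquad(v\in U_t).$$

Call a family $c$ on $U_t$ *admissible* if each $c_v$ is log-concave, $c_v(0)=1$ and

$$\lambda_v^-\,\rho b_v\le\rho c_v\le\lambda_v^+\,\rho b_v.\tag{7}$$

Away from the rim this forces $c_v=b_v$.

Fixing $x_{v_t}=s$ multiplies $c_u$ by $A_{uv_t}(\cdot-s)$ at each neighbour $u\in U_{t-1}$. After normalization the resulting family $c^{(s)}$ is admissible at stage $t-1$, and

$$Z_c=\sum_sa(s)Z_{c^{(s)}},\qquad a(s)=c_{v_t}(s)\prod_{u\sim v_t,\ u\in U_{t-1}}A_{uv_t}(-s).\tag{8}$$

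### 4.2. The Pedigree

Fix a stage $1\le t<n$ and an admissible family, called the *query*. We express it through families that do not depend on the query.

#### 4.2.1. A ladder of site weights

At a rim site $v$, with the convention $\rho b_v(s)=\infty$ for $s<0$, define

$$r^i(s)=\min\{\lambda_v^-\rho b_v(s-i),\ \lambda_v^+\rho b_v(s)\},\qquad i=0,\dots,K.$$

These sequences are non-increasing in $s$ and non-decreasing in $i$, and they satisfy

$$r^{i+1}(s)\le r^i(s-1).\tag{9}$$

The sequence $r^0$ is the lower bound in (7). Since $\lambda_v^+/\lambda_v^-\le\Lambda_v$, condition (3) shows that $r^K$ is the upper bound. This is the only use of the reach.

Let $r$ be the ratio sequence of the query at $v$. For $0\le i\le j\le K$ put

$$r^{[i,j]}=\min\{\max(r,r^i),\ r^j\}.$$

This is the ratio sequence of an admissible weight. We have $r^{[0,K]}=r$, whereas $r^{[i,i]}=r^i$ does not depend on the query. For $i<j$,

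$$r^{[i,j-1]}\le r^{[i,j]}\le r^{[i+1,j]},\qquad r^{[i+1,j]}(s)\le r^{[i,j-1]}(s-1).\tag{10}$$

The last inequality follows by comparing the three arguments separately, using (9) and $r(s)\le r(s-1)$. So (6) holds if lowering means decreasing $j$ by one and raising means increasing $i$ by one.

#### 4.2.2. The tree

A node of the *pedigree* assigns an interval $[i_v,j_v]$ to each rim site. Together with the query it specifies an admissible family. At the root every interval is $[0,K]$. Call a site *live* if $i_v<j_v$.

A node with fewer than $4p$ live sites is a leaf. At any other node, let $F$ be the set of live sites. Divide it by a fixed rule into $4p$ consecutive arcs of nearly equal size, and form the $2p$ splices of theorem 2. Each splice contributes four children: $c^B$, $c^D$ and two copies of $c^{BD}$.

Each arc has at least $|F|/8p$ sites. The total width $\sum_v(j_v-i_v)$ is at most $K|F|$, so it shrinks by a factor of at most $1-1/(8pK)$ from a node to a child. It is at most $Kn$ at the root. The depth is therefore at most

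$$h=\lceil 8pK\log(Kn)\rceil,\tag{11}$$

and there are at most $(8p)^h$ leaves. The tree and its intervals are the same for every query.

#### 4.2.3. The leaves

Let $c$ be the family at a leaf and $F$ its set of live sites. For each labelling $z$ of $F$, define $c^z$ to agree with $c$ outside $F$. For $v\in F$ let $c^z_v(0)=1$ and

$$\rho c^z_v(s)=\begin{cases}\lambda_v^+\rho b_v(s),&s<z_v,\\ \lambda_v^-\rho b_v(s),&s\ge z_v.\end{cases}$$

These families are admissible and independent of the query. We call them the *stored families*. There are at most $q^{4p}$ for each leaf.

By (7), $c_v^z(s)/c_v^z(z_v)\le c_v(s)/c_v(z_v)$ for all $s$. Put

$$\kappa_z=\prod_{v\in F}\frac{c_v(z_v)}{c_v^z(z_v)},\qquad\varphi_z(x)=\frac{\kappa_zw_{c^z}(x)}{w_c(x)}.$$

Then $\varphi_z(x)\le1$, with equality if $x$ agrees with $z$ on $F$. Hence $\sum_z\varphi_z\ge1$. Equation (5) holds for each $z$, with $W_z=\kappa_zZ_{c^z}$ and $\nu_z=\pi_{c^z}$.

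### 4.3. Breeding Populations

A *population* is a random pair $(\hat Z,\hat\pi)$, where $\hat Z>0$ and $\hat\pi$ is a probability measure carried by at most $N$ configurations. It has *error at most $e$ for $c$* if

$$\mathbb E|\log(\hat Z/Z_c)|\le e,\qquad\mathbb E|\hat\pi f-\pi_cf|\le e\quad\text{for every fixed }|f|\le1.$$

At every node of the pedigree, leaf or not, we have identities

$$W_o\nu_o=w_c\varphi_o\quad(o=1,\dots,m),\qquad0\le\varphi_o\le1,\qquad\Phi:=\sum_o\varphi_o\ge1.\tag{12}$$

Given positive estimates $\hat W_o$, probability measures $\hat\nu_o$ and functions $\hat\varphi_o$ with values in $[0,1]$, *merge* them as follows. Put $\hat W=\sum_o\hat W_o$ and $\hat\Phi=\sum_o\hat\varphi_o$. Draw $X^1,\dots,X^N$ independently from $\hat\nu=\sum_o(\hat W_o/\hat W)\hat\nu_o$, and set

$$\hat Tf=\frac1N\sum_{k=1}^N\frac{f(X^k)}{\max\{1,\hat\Phi(X^k)\}},\qquad\hat Z=\hat W\,\hat T1,\qquad\hat\pi f=\frac{\hat Tf}{\hat T1}.$$

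**Lemma 3.** Let $e\ge N^{-1/2}$. Suppose that, for all $o$, $x$ and $|f|\le1$,

$$\mathbb E|\log(\hat W_o/W_o)|\le3e,\qquad\mathbb E|\hat\nu_of-\nu_of|\le2e,\qquad\mathbb E|\hat\varphi_o(x)-\varphi_o(x)|\le2e.$$

Suppose also that the collection $(\hat\varphi_o)$ is independent of the other estimates and of the draws. Then the merged population has error at most $22m^2e$.

*Proof.* Put $W=\sum_oW_o$, $\nu=\sum_o(W_o/W)\nu_o$ and $Tf=\nu(f/\Phi)$. By (12), $Z_c=W\,T1$ and $\pi_cf=Tf/T1$. Both $T1$ and $\hat T1$ lie in $[1/m,1]$.

For $|f|\le1$, pass from $\hat Tf$ to $Tf$ in four steps, bounding the expected absolute change in each.

(i) Replace $\max(1,\hat\Phi)$ by $\Phi$. This costs at most $2me$, by independence and because $1/u$ is 1-Lipschitz on $[1,\infty)$.

(ii) Replace the empirical mean of $f/\Phi$ by its $\hat\nu$-mean. This costs at most $N^{-1/2}\le e$.

(iii) Replace the mixture weights by the true ones. Normalized exponentials are 2-Lipschitz from $\ell^\infty$ to $\ell^1$, so this costs at most $2\,\mathbb E\max_o|\log(\hat W_o/W_o)|\le6me$.

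(iv) Replace each $\hat\nu_o$ by $\nu_o$. This costs at most $2e$.

Thus $\mathbb E|\hat Tf-Tf|\le11me$. Finally,

$$|\hat\pi f-\pi_cf|\le m\big(|\hat Tf-Tf|+|\hat T1-T1|\big),$$

$$|\log(\hat Z/Z_c)|\le\max_o|\log(\hat W_o/W_o)|+m|\hat T1-T1|.$$

Their expectations are at most $22m^2e$ and $14m^2e$ respectively. ∎

**Lemma 4.** Suppose that each leaf is supplied with a population for each of its stored families, all independent and of error at most $3N^{-1/2}$. For any fixed admissible query, merging up the pedigree gives a population of error at most

$$66\,q^{8p}(88p^2)^hN^{-1/2}.\tag{13}$$

*Proof.* At a leaf, apply lemma 3 with $m\le q^{4p}$, computing $\kappa_z$ and $\varphi_z$ exactly. The error is at most $66q^{8p}N^{-1/2}$.

At another node, suppose that the children have independent populations of error at most $e\ge N^{-1/2}$. For each splice, number its four children in the order given in Section 4.2.2 and form three estimates.

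Take $\hat W_o=\hat Z_1\hat Z_2/\hat Z_3$. Its expected logarithmic error is at most $3e$.

Let $\hat\nu_o$ be the law of the offspring when the parents are drawn from $\hat\pi_1$ and $\hat\pi_2$. Then $\hat\nu_of=(\hat\pi_1\otimes\hat\pi_2)H$ for a fixed function $|H|\le1$. Replace $\hat\pi_1$ by its target, conditionally on $\hat\pi_2$, and then replace $\hat\pi_2$. This gives error at most $2e$.

Let $\hat\varphi_o(x)$ be the fraction of $N$ trials in which no cluster meets both $B^*$ and $D^*$, with references drawn from $\hat\pi_4$. Its error is at most $N^{-1/2}+e\le2e$. It uses only the fourth child and its own random numbers, which gives the required independence.

Lemma 3 with $m=2p$ now bounds the error by $88p^2e$. Distinct subtrees use distinct populations and random numbers, so induction gives (13). ∎

### 4.4. Renewing the Stored Populations

Let $\mathcal Q_t$ be the set of families at stage $t$ that arise through repeated use of (8), starting either from $b$ at stage $n$ or from a stored family at a stage above $t$. This set is not random. If $J$ counts $b$ and the stored families at all stages, then $|\mathcal Q_t|\le Jq^n$.

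An *evaluator* for stage $t$ is a deterministic procedure $O_t$ with positive values. It is *accurate* if

$$|\log\{O_t(c)/Z_c\}|\le1/(4n)\qquad\text{for all }c\in\mathcal Q_t.$$

The evaluator $O_0=1$ is accurate.

Suppose that $O_0,\dots,O_{t-1}$ are accurate. Let $c$ be a stored family at stage $t$, or $b$ if $t=n$. Choose the label $s$ of $v_t$ with probability proportional to $a(s)O_{t-1}(c^{(s)})$, and continue in the same way down to $v_1$.

The probability $Q(X)$ of the resulting configuration is known exactly. By (8), each of its factors is within $\exp(\pm1/2n)$ of the true conditional probability. The importance weight $\omega=w_c(X)/Q(X)$ therefore satisfies

$$\exp(-\tfrac12)\le\omega/Z_c\le\exp(\tfrac12),\qquad\mathbb E\{\omega f(X)\}=Z_c\,\pi_cf.\tag{14}$$

**Lemma 5.** Take $N$ independent such draws. Let $\hat Z$ be their mean weight and $\hat\pi$ their weighted empirical law. This population has error at most $3N^{-1/2}$.

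*Proof.* Put $u=\omega/Z_c$, and let $\bar u$ be its sample mean. Then $\frac12\le u\le2$ and $\mathbb Eu=1$, so $\operatorname{var}u\le1$. Hence

$$\mathbb E|\log\bar u|\le2\,\mathbb E|\bar u-1|\le2N^{-1/2}.$$

For $|f|\le1$, the variable $u(f-\pi_cf)$ has mean zero and second moment at most $2\operatorname{var}_{\pi_c}f\le2$. Its sample mean divided by $\bar u$ is $\hat\pi f-\pi_cf$. This has expected absolute value at most $2\sqrt2N^{-1/2}$. ∎

The error in lemma 5 tends to zero as $N$ grows, although the evaluators have fixed accuracy. This is why errors do not pass from one stage to the next.

### 4.5. Proof of Theorem 1 and its Corollaries

*Construction.* Choose $N$ so that (13) is at most $1/(32n)$. Choose an odd $M\ge8\log(4nJq^n/\delta)$.

For $t=1,\dots,n-1$, construct $O_t$ as follows. Using lemma 5, generate $M$ independent supplies of leaf populations. With each supply, store in advance all the uniform random numbers needed to merge up the pedigree.

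Given a query, $O_t$ performs these $M$ computations and takes the median of the estimates $\hat Z$. It rounds the median to a short rational number, with logarithmic error at most $1/(8n)$. A call to $O_t$ reads only its own stored data and calls no earlier evaluator.

*Accuracy.* Condition on accurate $O_0,\dots,O_{t-1}$, and fix $c\in\mathcal Q_t$. By lemma 4 and Markov's inequality, each of the $M$ independent estimates has logarithmic error above $1/(8n)$ with probability at most $\frac14$. By Hoeffding's inequality, their median does so with probability at most $\exp(-M/8)$.

A union bound over $\mathcal Q_t$ shows that $O_t$ is inaccurate with probability at most $\delta/(4n)$. Since accuracy covers every possible query, later adaptive use of $O_t$ is justified. All the evaluators are accurate with probability at least $1-\delta/4$.

*Output.* Apply (14) at stage $n$. For (a), average $O\{\varepsilon^{-2}\log(1/\delta)\}$ weights. By Hoeffding's inequality, this fails with probability at most $\delta/4$.

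For (b), draw one weight $\omega_0$. Accept each later draw with probability $\omega/(3\omega_0)$, which lies in $[\frac19,1]$. An accepted configuration has law exactly $\pi$. After $O\{\log(1/\delta)\}$ trials, the probability of no acceptance is at most $\delta/4$, and in that event we return any configuration.

*Cost.* We have $n,q,K\le L$. By (11) and (13), both $J$ and $N$ are $L^{O\{pK\log(2p)\}}$. One call to an evaluator takes polynomially many arithmetic operations in $J$, $N$, $M$ and $L$. Building all the evaluators takes at most $JNMnq$ calls.

Stored weights have polynomial bit length, because the evaluators round their outputs. Within a pedigree, each generation above the leaves multiplies bit lengths by $O(p)$ and adds a polynomial amount. So bit lengths also satisfy a bound of the stated form. We stop the algorithm if it exceeds these bounds, which can happen only after an evaluator has failed.

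Uniform random numbers enter only through comparisons with rationals whose denominators are at most $2^\ell$, for a polynomial bound $\ell$. There are at most $2^{2\ell+1}$ such rationals in $[0,1]$. Thus the first $2\ell+k+2$ bits of a uniform number decide all its comparisons, except with probability $2^{-k}$. A polynomial choice of $k$ makes the total exceptional probability at most $\delta/4$. This proves theorem 1. ∎

*Proof of corollary 1.* Here $\Lambda_v\le\exp(2d\beta)$ and $\rho b_v(s-K)/\rho b_v(s)=\exp(K/\tau^2)$. Take $K=\max(1,\lceil2d\beta\tau^2\rceil)$. ∎

*Proof of corollary 2.* For positive weights take $K=\max(1,q-1)$.

Labels with zero site weight can be deleted and the remaining labels translated. Extend an acceptor with support $[i,j]$ by $A(j+k)=A(j)\eta^k$ and $A(i-k)=A(i)\eta^k$, where

$$\eta=\min(\varepsilon,\delta)\,q^{-n}2^{-2L^2-2}.$$

Positive input weights lie between $2^{-L}$ and $2^L$, so the extension is log-concave. Previously forbidden configurations acquire total weight at most $\eta q^n2^{L^2}$, whereas $Z\ge2^{-L^2}$. Apply theorem 1 with tolerances $\varepsilon/2$ and $\delta/2$. ∎

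## 5. DISCUSSION

### 5.1. The Role of the Hypotheses

Removing the condition on the connector would give a polynomial-time approximation scheme for #BIS, since that problem already arises at $K=1$ (Goldberg and Jerrum, 2007).

Log-concavity of the acceptors cannot simply be dropped, as a standard reduction shows.

**Proposition 1.** Let $A$ be positive and rational, with $A(d)^2<A(d-1)A(d+1)$ for some $d$. Unless NP = RP, conclusion (a) fails in polynomial time for planar two-label models whose acceptors are powers of a translate of $A$.

*Proof.* On $\{0,1\}^2$, the function $A(d+s-t)$ is a product of one-variable factors and $\gamma^{st}$, where $\gamma=A(d)^2/\{A(d-1)A(d+1)\}<1$. Raise it to a power $k=O(n^2)$ with $\gamma^k\le4^{-n^2}$. Choose site weights that cancel the one-variable factors and give label 1 the weight $4^n$.

If $\alpha$ is the size of the largest independent set, then $4^{n\alpha}\le Z\le2^n4^{n\alpha}$. For $n\ge3$, an estimate of $Z$ within a factor 2 determines $\alpha$. Finding $\alpha$ is NP-hard on planar graphs (Garey *et al.*, 1976). ∎

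### 5.2. What is Not Proved

The exponent is large and grows with $K$ and $g$, so the result establishes tractability and is not yet a practical method. We do not know whether the dependence on $K$ can be removed. In particular, a quadratic prior with an unbounded number of levels is not covered.

Likelihoods that are not log-concave in the label are also outside the theorem, because lemma 1 can fail for $a=1$. This excludes the elastic registration posterior of Grenander and Miller (1994), and we do not treat their continuum templates.

Finally, our algorithm uses Mumford's move along a prescribed pedigree. We make no claim about the mixing time of a population Markov chain with random mating.

## 6. CONCLUSION

For log-concave models of fixed reach on a surface of fixed genus, the exponentially many large jumps need not be enumerated. They can be recovered from a polynomial store of samples by a bounded choice of splices in each of logarithmically many generations.

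Up to $\delta$ in total variation, the output is a sample of the whole picture. It therefore gives the posterior probability of any efficiently testable event to any inverse-polynomial additive accuracy, including the number of connected objects above a given grey level. This holds for every data set, whether or not the posterior has competing phases.

## REFERENCES

Arenas, M., Croquevielle, L. A., Jayaram, R. and Riveros, C. (2019) Efficient logspace classes for enumeration, counting, and uniform generation. arXiv:1906.09226.

Chayes, L., Machta, J. and Redner, O. (1998) Graphical representations for Ising systems in external fields. arXiv:cond-mat/9806312.

Felsner, S., Heldt, D., Roch, S. and Winkler, P. (2024) Block coupling and rapidly mixing k-heights. arXiv:2410.08992.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976) Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, **1**, 237–267.

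Geman, S. and Geman, D. (1984) Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattn Anal. Mach. Intell.*, **6**, 721–741.

Goldberg, L. A. and Jerrum, M. (2007) The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*, **16**, 43–61.

Goldberg, L. A., Jerrum, M. and McQuillan, C. (2015) Approximating the partition function of planar two-state spin systems. *J. Comput. Syst. Sci.*, **81**, 330–358.

Gore, V., Jerrum, M., Kannan, S., Sweedyk, Z. and Mahaney, S. (1997) A quasi-polynomial-time algorithm for sampling words from a context-free language. *Inform. Comput.*, **134**, 59–74.

Greig, D. M., Porteous, B. T. and Seheult, A. H. (1989) Exact maximum a posteriori estimation for binary images. *J. R. Statist. Soc.* B, **51**, 271–279.

Grenander, U. and Miller, M. I. (1994) Representations of knowledge in complex systems (with discussion). *J. R. Statist. Soc.* B, **56**, 549–603.

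Guo, H. and Zhang, X. (2026) Approximating spin systems on planar graphs. arXiv:2608.06172.

Helmuth, T., Lee, H., Perkins, W., Ravichandran, M. and Wu, Q. (2021) Approximation algorithms for the random-field Ising model. arXiv:2108.11889.

Hochbaum, D. S. (2001) An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM*, **48**, 686–701.

Holley, R. (1974) Remarks on the FKG inequalities. *Communs Math. Phys.*, **36**, 227–231.

Ishikawa, H. (2003) Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattn Anal. Mach. Intell.*, **25**, 1333–1336.

Jerrum, M. and Sinclair, A. (1993) Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, **22**, 1087–1116.

Karp, R. M., Luby, M. and Madras, N. (1989) Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, **10**, 429–448.

Lindsten, F., Johansen, A. M., Naesseth, C. A., Kirkpatrick, B., Schön, T. B., Aston, J. A. D. and Bouchard-Côté, A. (2017) Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Statist.*, **26**, 445–458.

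Liu, J. and Yin, Y. (2026) Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657.

Mumford, D. (1994) Contribution to the discussion of Grenander and Miller (1994).

Sheffield, S. (2005) Random surfaces. *Astérisque*, **304**.

Thomas, L. E. (1989) Bound on the mass gap for finite volume stochastic Ising models at low temperature. *Communs Math. Phys.*, **126**, 1–11.
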